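# Kernel-Based Interior-Point Methods with Exact Line Search for $P_*(\kappa)$-LCP: A Lower Bound Nearly Linear in $\kappa$ in Large Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard iteration bounds of kernel-based interior-point methods for $P_*(\kappa)$-Linear Complementarity Problems are linear in the handicap $\kappa$, whereas a path-following method with square-root dependence is now known. We show that exact line search does not close this gap, even if the bound may depend arbitrarily on the dimension. For every kernel function, and for the usual long-step and short-step parameters, there is a constant $C_0$ with the following property. In each fixed dimension $n\ge C_0$ there are $P$-matrix problems with arbitrarily large handicap, and specially chosen starting points, for which one barrier update takes at least $\kappa^{1-C_0/n}$ iterations. Two upper bounds, with constants depending on $n$, locate the cause. For triangular $P$-matrices, exact line search needs $O(\sqrt{1+\kappa})$ iterations per update. For all $P_*(\kappa)$-matrices and all kernel functions definable in an o-minimal structure, an explicit shorter step needs $O(\sqrt{1+\kappa}\,\ln(2+\kappa))$.

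**Key words.** Linear complementarity problems, Handicap, Interior-point methods, Kernel functions, Exact line search, Lower bounds

## 1. Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the Linear Complementarity Problem (LCP) asks for vectors $x,s$ with
$$s=Mx+q,\qquad x,s\ge0,\qquad xs=0. \tag{1.1}$$
The iteration bounds of Interior-Point Methods (IPMs) for (1.1) involve the handicap $\kappa$ of $M$, a parameter that goes back to Kojima *et al.* [8]. It can be exponential in the size of $M$ [4], so its exponent matters.

Kernel-based IPMs were analyzed for eligible kernel functions in [2, 10]. Darvay, E.-Nagy, Lesaja, Rigó and Varga [3] obtained explicit bounds for their class of Standard Kernel Functions (SKFs). For a fixed SKF, these have the form
$$C(n)\,(1+2\kappa)\ln\frac n\varepsilon. \tag{1.2}$$
Their default step is proportional to $1/(1+2\kappa)$, so the linear factor is built into the method. The natural remedy is to minimize the barrier function along the search direction. This *exact line search* needs no knowledge of $\kappa$. It also satisfies (1.2), because it decreases the barrier function at least as much as the default step.

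One might expect it to do much better. Ma, Végh and Vladu [11] recently showed that a path-following method reduces the gap by a constant factor in $O(n^{9/8}\sqrt{1+\kappa})$ Newton steps. We prove that, with exact line search, **the factor $1+2\kappa$ in (1.2) cannot be replaced by $(1+\kappa)^\beta$ for any constant $\beta<1$, whatever the kernel function and however fast $C(n)$ grows.**

Table 1 lists our results. The lower bounds hold for the parameter choices (2.3) and large fixed $n$. Hidden constants depend on $n$, the kernel function and the parameters.

| Step size | Matrices | Iterations | Result |
|---|---|---|---|
| exact line search | $P$-matrices | $\ge\kappa^{1-C_0/n}$ | Theorem 4.1 |
| exact line search | triangular $P$-matrices | $O(\sqrt{1+\kappa})$ | Theorem 5.1 |
| rule (5.3), definable kernel | $P_*(\kappa)$-matrices | $O(\sqrt{1+\kappa}\ln(2+\kappa))$ | Theorem 5.2 |
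| any descent steps | triangular $P$-matrices | $\Omega(\sqrt\kappa)$ | Proposition 5.3 |

*Table 1. Worst-case number of inner iterations per barrier update in fixed dimension.*

The lower bounds of Todd and Ye [14] and Allamigeon *et al.* [1] concern linear optimization and let the dimension grow. In fixed dimension the central path has bounded algebraic degree, so it cannot wind many times. In our examples the winding is produced by the algorithm. The second-order error of its steps repeatedly undoes the progress of three complementary pairs, and the iterates circle an unbounded number of times. We know of no earlier lower bound of this kind.

The construction is a ring of three blocks, each inhibiting a neighbor. Such rings are familiar oscillators, for example the repressilator [6]. In LCP theory, three-cycles occur in the cycling of pivoting methods found by Stickney and Watson [13]. They also occur in a matrix of E.-Nagy and Végh [7] whose handicap stays large under every rescaling.

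Section 2 describes the algorithm and Section 3 constructs the problems. Section 4 proves the Main Theorem, and Section 5 proves the other entries of Table 1. Section 6 discusses limitations. The Appendix verifies the starting conditions.

Operations on vectors are componentwise, $\mathbf e$ is the all-one vector, and $t^+=\max\{t,0\}$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, the kernel function and the parameters of the algorithm, but never on $M$ or $q$.

## 2. The generic IPM with exact line search

A matrix $M$ is a $P_*(\kappa)$-matrix if, for every $z$,
$$\sum_i\big(-z_i(Mz)_i\big)^+\le(1+4\kappa)\sum_i\big(z_i(Mz)_i\big)^+. \tag{2.1}$$
The least such $\kappa\ge0$ is its handicap. It is a $P$-matrix if $z(Mz)\le0$ implies $z=0$.

We use the following result [8, Chapter 4]. If $M$ is a $P_*(\kappa)$-matrix and (1.1) is strictly feasible, then $(x,s)\mapsto xs$ is a diffeomorphism from the strictly feasible set onto $\mathbf R^n_{++}$. For a $P$-matrix, every $q$ is strictly feasible.

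As in [3], a *General Kernel Function* (GKF) is a $C^2$ function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ and $\psi''>0$ that tends to infinity at $0$ and at $\infty$. Every SKF and every eligible kernel function is a GKF. Put
$$w=\frac{xs}\mu,\qquad \varphi(t)=\psi(\sqrt t),\qquad \Phi(w)=\sum_i\varphi(w_i),\qquad r=-2\varphi'(w).$$
Thus $\Phi(w)$ is the barrier function $\Psi(v)$ of [3] at $v=\sqrt w$. The search direction of [3] is given by
$$\Delta s=M\Delta x,\qquad a+b=r,\qquad\text{where } a=\frac{\Delta x}x,\quad b=\frac{\Delta s}s. \tag{2.2}$$

**The Algorithm.** Start from an *admissible* point, that is, a strictly feasible point with $\Phi(w)\le\tau$ for $\mu=\mu^0=x^Ts/n$. While $n\mu\ge\varepsilon$, perform an outer iteration:

1. Replace $\mu$ by $(1-\theta)\mu$.
2. While $\Phi(w)>\tau$, perform an inner iteration: solve (2.2) and add $\alpha(\Delta x,\Delta s)$ to $(x,s)$.

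The two usual strategies are
$$\text{long-step: }\theta\text{ fixed},\ \tau=\tau_0n;\qquad \text{short-step: }\theta=\theta_0/\sqrt n,\ \tau\text{ fixed}, \tag{2.3}$$
where $\tau_0,\theta_0>0$ are constants.

A step $\alpha\in(0,1]$ is *feasible* if it keeps $x$ and $s$ positive. It produces
$$w(\alpha)=w(\mathbf e+\alpha r+\alpha^2ab),\qquad f(\alpha):=\Phi(w(\alpha)). \tag{2.4}$$
A feasible step is a *descent step* if $f(\alpha)\le f(0)$. Exact line search chooses a feasible step that minimizes $f$. We write $S=\|(a,b)\|_\infty$.

**Lemma 2.1.** *Let $M$ be a $P_*(\kappa)$-matrix and let the Algorithm use descent steps. In every inner iteration, $w$ lies in a fixed box $W=[c,C]^n\ni\mathbf e$, and $c\le S\le C\sqrt{1+\kappa}$. Moreover, every $\alpha\le c/S^2$ is feasible and satisfies $f'(\alpha)\le-c$.*

*Proof.* Before the update we have $\Phi\le\tau$. Hence $\Phi\le C$ throughout the outer iteration, which gives $W$. The inequality $\Phi>\tau$ keeps $w$ away from $\mathbf e$, so $S\ge\|r\|_\infty/2\ge c$ and $f'(0)=-\frac12\sum_iw_ir_i^2\le-c$.

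From $a_ib_i\le r_i^2/4$ and (2.1) we get the standard estimate
$$\sum_iw_i(a_i^2+b_i^2)\le(1+2\kappa)\sum_iw_ir_i^2, \tag{2.5}$$
which is valid for any right-hand side $r$ in (2.2). Finally, (2.4) gives $|f''|\le CS^2$ when $\alpha S\le1/2$. ∎

We will also use the variables $u=x-s$, $\omega=xs$, $\sigma=x+s$ and $g=x/\sigma$. Then
$$\sigma=\sqrt{u^2+4\omega},\qquad x=\chi(u,\omega):=\frac{u+\sigma}2,\qquad \partial_u\chi=g,\qquad\partial_\omega\chi=\frac1\sigma.$$
The function $\chi$ is increasing and 1-Lipschitz in $u$. For $\omega$ near 1 we have $\chi=u^++O(1/\sigma)$, and $g=O(u^{-2})$ when $u\le-1$. With $\Delta u=\Delta x-\Delta s$, system (2.2) gives
$$\Delta x=g\Delta u+\frac{\omega r}\sigma,\qquad a=\frac{\Delta u}\sigma+(\mathbf e-g)r,\qquad|\Delta u|\le S\sigma. \tag{2.6}$$

## 3. Ring problems

Fix $m\ge2$ and $n>n_0:=6m+3$. Let $R$ be a large integer, and put
$$U=R^{3/4},\qquad F=R^m/U.$$
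Asymptotic notation refers to $R\to\infty$. We index the first $n_0$ coordinates by $(j,k)$, where $j\in\{1,2,3\}$ is read modulo 3 and $-m\le k\le m$. The coordinates with the same $j$ form *cell* $j$.

**Definition 3.1.** *Put*
$$y_j=\sum_{k=0}^mx_{j,k},\qquad p_j=y_j+4y_{j+1}-160\,U.$$
*The* ring problem *is the LCP with $s=x-u$, where $u_i=0$ for $i>n_0$ and*
$$u_{j,k}=\begin{cases}p_j,&k=-m,\\ x_{j,k-1}-\sqrt R,&-m<k<0,\\ -x_{j,-1},&k=0,\\ 2R\,(x_{j,k-1}-1),&0<k\le m.\end{cases} \tag{3.1}$$

The coordinates with $k<0$ act as a switch that transmits $p_j$ when it is positive and blocks it when it is negative. Those with $k>0$ amplify changes of $x_{j,0}$. The feedback through $y_j$ keeps the gains of the three cells from multiplying, as the next lemma shows.

**Lemma 3.2.** *The matrix $M$ of the ring problem is an integer $P$-matrix, and its handicap satisfies $R^2\le1+4\kappa=O(R^{2m+1})$.*

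*Proof.* Let $\Delta x$ be arbitrary, let $\Delta s=M\Delta x$, and put $P=(\sum_i(\Delta x_i\Delta s_i)^+)^{1/2}$. For each $i$ we can write
$$\Delta x_i=\gamma_i\Delta u_i+d_i,\qquad0\le\gamma_i\le1,\qquad|d_i|\le P.$$
Indeed, if $\Delta x_i\Delta s_i\le0$, we can take $d_i=0$. Otherwise let $d_i$ be whichever of $\Delta x_i,\Delta s_i$ has smaller modulus, and take $\gamma_i\in\{0,1\}$.

Substituting along (3.1), we get $|\Delta x_{j,k}|\le|\Delta p_j|+O(P)$ for $k<0$, and
$$\Delta x_{j,k}=-\beta_{j,k}\Delta p_j+O(R^mP)\quad\text{with }\beta_{j,k}\ge0,\qquad k\ge0.$$
Let $\beta_j=\sum_{k\ge0}\beta_{j,k}$, so that $\Delta y_j=-\beta_j\Delta p_j+O(R^mP)$. Since $\Delta p_j=\Delta y_j+4\Delta y_{j+1}$,
$$\Delta y_j=-\lambda_j\Delta y_{j+1}+O(R^mP),\qquad\lambda_j=\frac{4\beta_j}{1+\beta_j}\in[0,4].$$
Going once around the ring gives $(1+\lambda_1\lambda_2\lambda_3)\Delta y_j=O(R^mP)$. Hence $\Delta y_j$, $\Delta p_j$ and $\beta_j\Delta p_j$ are $O(R^mP)$. It follows that $\Delta x=O(R^mP)$ and $\Delta s=O(R^{m+1}P)$. This proves the $P$-property and the upper bound.

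For the lower bound, take $\Delta x_{1,1}=1$, $\Delta x_{1,2}=R$ and all other entries zero. The nonzero products are $1$ and $-R^2$. ∎

**Definition 3.3.** *Given the products $\omega$, put $\bar x_{j,-m}=0$. For $k>-m$, compute successively $\bar u_{j,k}$ from $\bar x_{j,k-1}$ by (3.1), and $\bar x_{j,k}=\chi(\bar u_{j,k},\omega_{j,k})$. The* level *of cell $j$ is*
$$\xi_j(\omega)=\bar u_{j,m}/U.$$

Thus the level is the scaled value that $u_{j,m}$ would have if the switch blocked perfectly. We also put $Y_j=y_j/U$.

Fix a constant $B$ and a vector $\omega^\circ>0$ whose first $n_0$ entries equal 1. A strictly feasible point is *regular* if $\|\omega-\omega^\circ\|_\infty\le R^{-1/8}$ and $|\xi_j|\le B$ for all $j$.

**Lemma 3.4.** *Fix $\eta>0$. The following estimates hold uniformly over regular points.*

*(i) $\partial\xi_j/\partial\omega_{j,0}=(1+o(1))F$, and all other partial derivatives of $\xi_j$ are $o(F)$.*

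*(ii) $0<Y_j\le\xi_j^++o(1)$. If $Y_j\ge1$, then $x_{j,k}=1+o(1)$ for $0\le k<m$.*

*(iii) If $p_j\le-\eta U$, then $u_{j,k}=-\sqrt R+o(1)$ for $-m<k<0$, $x_{j,k}=1+o(1)$ for $0\le k<m$, and $u_{j,m}=(\xi_j+o(1))U$.*

*(iv) If $p_j\ge\eta U$, then $u_{j,k}=(1+o(1))p_j$ for $k<0$, $u_{j,0}=-(1+o(1))p_j$, and $u_{j,k}=-(2+o(1))R$ for $k>0$.*

*(v) We have*
$$Y_j=\big(\min\{\xi_j,\,160-4Y_{j+1}\}\big)^++o(1). \tag{3.2}$$

*Proof.* We omit the index $j$.

(i) From $\bar u_m=O(U)$ we get $\bar x_{m-1}=1+\bar u_m/(2R)=1+o(1)$, and hence $\bar u_{m-1}=o(1)$. Continuing backwards, $\bar x_k=1+o(1)$ for $0\le k<m$. At these indices both partial derivatives of $\chi$ are $\frac12+o(1)$. Therefore $\partial\bar u_m/\partial\omega_k=(1+o(1))R^{m-k}$ for $0\le k<m$.

For $-m<k<0$ we have $\bar u_k=-\sqrt R+o(1)$, so the derivative is $O(R^{m-1/2})$. No other product affects $\bar u_m$.

(ii) Monotonicity of $\chi$ gives $x_k\ge\bar x_k$ for $k<0$ and $x_k\le\bar x_k$ for $k\ge0$. Thus $y=x_m+O(1)\le U\xi^++O(1)$. If $Y\ge1$, then $u_m=O(U)$, and the backward argument of (i) applies to the $x_k$.

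(iii) Here $x_{-m}=O(1/U)$, which gives the first claim. Each of the next $m-1$ stages multiplies $x_k-\bar x_k$ by $O(1/R)$. Hence both $u_k-\bar u_k$ and $x_k-\bar x_k$ are $O(R^{k-m+1}/U)$ for $k\ge0$. This is $o(1)$ for $k<m$ and $o(U)$ for $k=m$.

(iv) For $k<0$, both $u_k$ and $x_k$ equal $p+O(\sqrt R)$. Then $x_0=O(1/U)$, and successively $x_k=O(1/R)$ for $k>0$.

(v) The main term in (3.2) is the projection of $160-4Y_{j+1}=Y_j-p_j/U$ onto $[0,\xi_j^+]$. In case (iii) we have $Y_j=\xi_j^++o(1)$, and in case (iv) we have $Y_j=o(1)$, so (3.2) holds in both. If $|p_j|<\eta U$, the error is at most $\eta+o(1)$ by (ii). Since $\eta$ is arbitrary, (3.2) follows. ∎

## 4. The complexity analysis of the Algorithm

**Theorem 4.1 (Main Theorem).** *Let $\psi$ be a GKF and fix one of the strategies (2.3). There is a constant $C_0$, depending only on $\psi$ and the constants of the strategy, such that the following holds for every $n\ge C_0$.*

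*There are integer $P$-matrices of order $n$ with arbitrarily large handicap $\kappa$, vectors $q$, and admissible starting points with $\mu^0\le C_0$, for which the Algorithm with exact line search and any $\varepsilon\le1$ performs at least*
$$\kappa^{\,1-C_0/n}$$
*inner iterations within a single outer iteration.*

### 4.1. The effect of one line search

The first lemma supplies the value of $w$ at the beginning of the hard outer iteration. It is proved in the Appendix.

**Lemma 4.2.** *There is $\lambda>0$, depending only on $\psi$ and the constants of the strategy, with the following property. Let $n$ be large, let $1\le n_0\le\lambda n$, and let $w^*<1$ be sufficiently close to 1. Then there are a vector $w^\circ>0$, whose first $n_0$ entries equal $w^*$, and an integer $l\ge1$ independent of $n$, such that*
$$(1-\theta)^l\,\mathbf e^Tw^\circ=n,\qquad\Phi\big((1-\theta)^iw^\circ\big)<\tau\quad(1\le i\le l),\qquad\Phi(w^\circ)>\tau. \tag{4.1}$$

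For such a vector, put
$$r^*=-2\varphi'(w^*)>0,\qquad K=\frac{\sum_i\psi'(\sqrt{w_i^\circ})^2}{2\,\psi'(\sqrt{w^*})^2}.$$
Since $\Phi(w^\circ)>\tau$, the numerator is bounded away from zero. Hence $K\to\infty$ as $w^*\to1$.

For a search direction, let $\Sigma=\sum_{i\le n_0}a_i^2$, and call $\pi_i=a_i^2/\Sigma$ the *share* of coordinate $i\le n_0$.

**Lemma 4.3.** *Fix $w^\circ$ and let $M=\operatorname{diag}(M',I)$, where $M'$ is a $P$-matrix of order $n_0$. As $w\to w^\circ$ and $S\to\infty$, the following statements hold uniformly in $M'$.*

*(i) Every descent step satisfies $\alpha=O(S^{-2})$ and $w(\alpha)-w=O(\alpha)$.*

*(ii) The exact step is unique, depends continuously on $(x,s,\mu)$, and satisfies*
$$\frac{w_i(\alpha)}{w_i}=1+\alpha r^*\big(1-K\pi_i+o(1)\big),\qquad i\le n_0. \tag{4.2}$$

*Proof.* For $i>n_0$ we have $a_ib_i\ge0$, so $a_i,b_i=O(1)$. For $i\le n_0$ we have $a_ib_i=-a_i^2+O(S)$. Also $\Sigma=\Theta(S^2)$, and feasibility forces $\alpha\le2/S$.

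(i) For $i>n_0$, $w_i(\alpha)=w_i+O(\alpha)$. For $i\le n_0$, $w_i(\alpha)\le w_i+C\alpha$, and at an index attaining $S$ we may subtract $c\alpha^2S^2$ from this bound. Since $\varphi'\le-c$ on $(0,(1+w^*)/2]$, it follows that
$$f(\alpha)-f(0)\ge-C\alpha+c\alpha^2S^2.$$
Together with (2.4), this proves (i).

(ii) On any interval $[0,C/S^2]$ we have $w'(\alpha)=O(1)$. Therefore
$$f''(\alpha)=(w^*r^*+o(1))\Sigma,\qquad f'(0)=-Kw^*(r^*)^2+o(1).$$
By (i), the exact step is the unique zero of $f'$ in such an interval. It is continuous by the implicit function theorem, and $\alpha\Sigma=Kr^*+o(1)$. Substituting into (2.4) gives (4.2). ∎

So a product with a negligible share rises, while a product with a substantial share falls quickly. We now fix $w^*\ge1/2$ such that $K\ge3600\,n_0$, and set
$$\omega^\circ=w^\circ/w^*,\qquad B=12K.$$
For the rest of the section we consider the ring problem with $\mu=1/w^*+o(1)$. At regular points, $w=w^\circ+o(1)$. Thus $\Phi(w)>\tau$ and the inner loop does not stop there.

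### 4.2. Estimates of the search direction

**Lemma 4.4.** *The following statements hold at regular points when $R$ is large.*

*(i) If $Y_j\ge1$, then $a_{j,0}=O(S/R)$.*

*(ii) If $p_j\le-U/2$ for some $j$, then $S\ge cF$.*

*(iii) If $40.2\le\xi_j\le40.6$ and $\xi_{j+1}=\xi_j-11+o(1)$, then $\pi_{j+2,0}\ge1/(36n_0)$.*

*Proof.* (i) By Lemma 3.4(ii), $x_{j,0}=1+o(1)$ and $\sigma_{j,1}=2+o(1)$. The claim follows from $2R|\Delta x_{j,0}|=|\Delta u_{j,1}|\le S\sigma_{j,1}$.

(ii) By Lemma 3.4(iii), $g_{j,-m}=O(U^{-2})$ and $g_{j,k}=O(1/R)$ for $-m<k<0$. Then (2.6) gives
$$\Delta x_{j,-1}=O(R^{-m-1/2})\Delta p_j+o(1).$$
For $0\le k<m$ we have $g_{j,k}=\frac12+o(1)$, and the term $\omega r/\sigma$ equals $r^*/2+o(1)$. Hence
$$\Delta u_{j,k}=(r^*+o(1))R^k+O(R^{k-m-1/2})\Delta p_j,\qquad1\le k\le m. \tag{4.3}$$
Both $\sigma_{j,m}$ and $\sigma_{j,-m}$ are $O(U)$, so $\Delta u_{j,m}$ and $\Delta p_j$ are $O(US)$. Taking $k=m$ in (4.3) gives $R^m=O(US)$.

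(iii) By symmetry let $j=1$. Up to $o(1)$, relation (3.2) gives successively $Y_2\le29.6$, $Y_1=\xi_1$, $Y_3=0$ and $Y_2=\xi_2$. Thus, again up to $o(1)$,
$$p_1/U\le-1,\qquad p_2/U\le-130,\qquad0.8\le p_3/U\le2.4.$$

Put $Z=r^*R^m$. For $i=1,2$ we have $g_{i,m}=1+o(1)$, so (4.3) yields $\Delta y_i=(1+o(1))Z+o(1)\Delta p_i$. In cell 3, Lemma 3.4(iv) and (2.6) yield
$$\Delta x_{3,k}=\begin{cases}(1+o(1))\Delta p_3+o(1),&k<0,\\ O(U^{-2})\Delta p_3+o(1),&k\ge0.\end{cases}$$
Solving $\Delta p_i=\Delta y_i+4\Delta y_{i+1}$, we obtain
$$(\Delta p_1,\Delta p_2,\Delta p_3)=(5,1,4)Z+o(Z).$$

We now apply $a=\Delta u/\sigma+O(1)$ to each coordinate.

- In cell 3, for $k\le0$, $|a_{3,k}|=(4+o(1))Z/p_3$. This lies between $Z/U$ and $6Z/U$.
- In cell 3, for $k>0$, $a_{3,k}=O(Z/U^2)$.
- In cells 1 and 2, the entries with $k=\pm m$ have modulus at most $6Z/U$.
- The other entries of cells 1 and 2 are $O(Z/U^2+Z/R)=o(Z/U)$.

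Therefore $a_{3,0}^2\ge(Z/U)^2$ and $\Sigma\le36n_0(Z/U)^2$. ∎

### 4.3. One phase of the oscillation

Assign to the $\nu$th iterate the time $r^*F(\alpha_0+\dots+\alpha_{\nu-1})$, and interpolate the levels linearly between iterates. A point is *in position $j$* if $\|\omega-\omega^\circ\|_\infty\le R^{-1/5}$ and
$$30.9\le\xi_j\le43,\qquad19\le\xi_{j+1}\le31.1,\qquad|\xi_{j+2}|\le B-1.$$

**Lemma 4.5.** *At a point in position $j$ we have $S\ge cF$. The exact step from this point lasts a time $O(1/F)$, and during it*
$$\dot\xi_i=1-K\pi_{i,0}+o(1),\qquad i=1,2,3. \tag{4.4}$$
*Moreover, $\dot\xi_i=1+o(1)$ for $i=j,j+1$, and also for $i=j+2$ if $Y_{j+2}\ge1$.*

*Proof.* Let $j=1$. Omitting $o(1)$ terms, (3.2) gives successively
$$Y_2\le31.1,\qquad Y_1\ge\min\{\xi_1,35.6\}\ge30.9,\qquad Y_3\le36.4,\qquad Y_2\ge14.4.$$
If $\xi_1\le34$, then $p_1/U\le-1.6+o(1)$. If $\xi_1\ge34$, then $Y_3\le24+o(1)$, and so
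$$p_2/U\le-32\quad\text{and}\quad Y_2=\xi_2+o(1). \tag{4.5}$$
In both cases Lemma 4.4(ii) gives $S\ge cF$.

By Lemma 4.3(i), $\alpha=O(F^{-2})$, and $\omega$ changes by $O(F^{-2})$. The gradients of the levels are $O(F)$ on the regular set, so the segment between the old and new $\omega$ stays in that set. Now (4.2) and Lemma 3.4(i) give (4.4). The last claim follows from Lemma 4.4(i). ∎

We say that a *phase with index $j$ and gap $D\in[9,11]$* starts at time $t$ if the last iterate with time at most $t$ is in position $j$ and
$$\xi_j(t)=31,\qquad\xi_{j+1}(t)=31-D,\qquad39\le\xi_{j+2}(t)\le43.$$
The phase ends at the first later time $t'$ with $\xi_{j+1}(t')=31$. Put $D'=31-\xi_{j+2}(t')$.

**Lemma 4.6.** *Suppose that the inner loop began with $\omega=\omega^\circ+O(R^{-1/2})$, that a phase with index $j$ starts at a time $t\le12R^{m-1}$, and that every earlier iterate was in some position. Then all iterates of the phase are in position $j$, and $t'-t=D+o(1)$. Moreover:*

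*(i) if $D=9$, then $D'<9$;*

*(ii) if $D=11$, then $D'>11$;*

*(iii) if $9\le D'\le11$, then a phase with index $j+1$ and gap $D'$ starts at $t'$.*

*Proof.* Let $j=1$, and argue by induction over the iterates. By Lemma 4.3(i), up to time $t+12$ the products have moved by $O(R^{m-1}/F)=O(R^{-1/4})$. By Lemma 4.5, the slopes of $\xi_1$ and $\xi_2$ are $1+o(1)$, and the slope of $\xi_3$ lies between $-K$ and $1+o(1)$. Until $\xi_2$ reaches 31 we therefore have
$$\xi_1-\xi_2=D+o(1),\qquad39-12K\le\xi_3\le55.$$
So the iterates stay in position 1, and $t'-t=D+o(1)$. Since $\xi_1(t')=31+D+o(1)$ and one step changes the levels by $o(1)$, claim (iii) follows.

(i) Let $D=9$. If $\xi_1\le34$, then $Y_1\le34+o(1)$. Otherwise (3.2) and (4.5) give
$$Y_1\le\min\{\xi_1,\,196-4\xi_1\}+o(1)\le39.2+o(1).$$
By (3.2), $Y_3\ge3$ as long as $\xi_3\ge38$. Hence $\xi_3$ increases throughout the phase, and $D'<0$.

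(ii) Let $D=11$. The level $\xi_1$ spends a time $0.4+o(1)$ in $[40.2,40.6]$. By Lemma 4.4(iii) and (4.4),
$$\xi_3(t')\le43+11-\frac{0.4K}{36n_0}+o(1)\le14+o(1).$$
Thus $D'>11$. ∎

### 4.4. Proof of the Main Theorem

Let $n$ be large, and take the largest $m$ with $n_0=6m+3\le\lambda n$. Fix $w^\circ$ as above, and let $R$ be large.

*Starting points.* For $D_1\in[9,11]$ we choose products with
$$(\xi_1,\xi_2,\xi_3)=(31,\ 31-D_1,\ 40).$$
All products other than the three $\omega_{j,0}$ are taken from $\omega^\circ$. Solving the recursion of Definition 3.3 backwards from $\bar u_{j,m}=U\xi_j$ gives $\bar x_{j,0}=1+O(U/R^m)$. We then set
$$\omega_{j,0}=\bar x_{j,0}(\bar x_{j,0}+\bar x_{j,-1})=1+O(R^{-1/2}).$$
These products determine a strictly feasible point, continuously in $D_1$.

By (4.1), this point is admissible and the first $l-1$ updates cause no inner iteration. After the $l$th update, $\mu=1/w^*+o(1)>1$. In particular, the stopping rule has not been met, and $\mu^0$ is bounded independently of $n$ and $R$. A phase with index 1 and gap $D_1$ starts at time 0.

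*Choice of $D_1$.* We use a shooting argument. For $\nu\le R^{m-1}$ we construct nested compact intervals $I_\nu$ of values of $D_1$ with three properties:

- for $D_1\in I_\nu$, the run has $\nu$ consecutive phases;
- the starting time and the gap $D_\nu$ of the $\nu$th phase are continuous on $I_\nu$;
- $D_\nu$ takes both values 9 and 11 on $I_\nu$.

Take $I_1=[9,11]$, and suppose $I_\nu$ is given. Each phase lasts less than 12, so Lemma 4.6 applies. Each phase has finitely many steps by Lemma 2.1, and the iterates are continuous in $D_1$ by Lemma 4.3(ii). The $\nu$th phase ends when a strictly increasing level crosses 31. Hence its end time and the number $D_{\nu+1}:=D_\nu'$ are continuous on $I_\nu$.

By Lemma 4.6(i) and (ii), $D_{\nu+1}$ takes a value below 9 and a value above 11. It therefore maps some compact subinterval $I_{\nu+1}$ onto $[9,11]$. Lemma 4.6(iii) completes the induction.

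*Counting.* For $D_1$ in the last interval, the run has $R^{m-1}$ phases, each lasting at least 8. Each step lasts $O(1/F)$, so the number of inner iterations is at least
$$cR^{m-1}F=cR^{2m-7/4}.$$
By Lemma 3.2, $\kappa\to\infty$ and
$$\kappa^{1-9/n_0}=\kappa^{(2m-2)/(2m+1)}=O(R^{2m-2}).$$
So the count exceeds $\kappa^{1-9/n_0}$ for large $R$. Since $n_0>\lambda n-6$, the theorem follows. ∎

## 5. Iteration bounds for specific matrices and step sizes

In Theorems 5.1 and 5.2, the parameters $n$, $\theta\in(0,1)$ and $\tau>0$ are arbitrary but fixed.

### 5.1. Iteration bound for triangular matrices

The standard example with exponential handicap, the Csizmadia matrix [4], is triangular. The next result shows that triangular matrices cannot yield Theorem 4.1.

**Theorem 5.1.** *Let $\psi$ be a GKF and let $M$ be triangular, with positive diagonal and handicap $\kappa$. With exact line search, every outer iteration has at most $C\sqrt{1+\kappa}$ inner iterations.*

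*Proof.* Reordering the indices, replacing $(x,s)$ by $(x/d,ds)$ for a vector $d>0$, and scaling $(x,s,\sqrt\mu)$ by a common factor change neither the iteration count nor $\kappa$. So assume that $M$ is lower triangular with unit diagonal and that $\mu=1$.

Sums without an index run over the first $N$ inner iterations, and the subscript $+$ denotes the next iterate. For a scalar sequence $z$, let $\|z\|_V$ be its maximum modulus plus its total variation.

*Step 1: the variation of $w$.* By Lemma 2.1, each exact step has $\alpha\ge c/S^2$ and decreases $\Phi$ by at least $c/S^2$. Hence
$$N\le C\sum\alpha S^2,\qquad\sum S^{-2}\le C. \tag{5.1}$$
From (2.4), $\mathbf e^T(w_+-w)\le C\alpha-c\alpha^2S^2$. So $\sum\alpha^2S^2\le C(1+\sum\alpha)$. The Cauchy–Schwarz inequality and (5.1) then give $(\sum\alpha)^2\le C(1+\sum\alpha)$. Consequently $\sum\alpha$, $\sum\alpha^2S^2$ and all $\|w_j\|_V$ are at most $C$.

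*Step 2: one coordinate.* Fix $j$, omit it from the notation, and put $E=\sum\alpha(\Delta u/\sigma)^2$. The positive factors $1+\alpha a$ and $1+\alpha b$ have a bounded sum, so $c\le\sigma_+\le C\sigma$. Since $|u|\le\sigma$, the mean value theorem and summation by parts give
$$E\le C\sum\Delta u\,(\arctan u_+-\arctan u)\le C\|\Delta u\|_V. \tag{5.2}$$
We have $g_+-g=\alpha w(a-b)/(\sigma\sigma_+)$. Together with (2.6), this gives
$$|\Delta u|\,|g_+-g|+\Big|\frac1{\sigma_+}-\frac1\sigma\Big|\le C\alpha\big(1+(\Delta u/\sigma)^2\big).$$
The first identity in (2.6), Step 1 and (5.2) now yield $\|\Delta x\|_V\le C(1+\|\Delta u\|_V)$.

*Step 3: induction.* Let $\Pi$ be the maximum of 1 and all products $|M_{i_2i_1}\cdots M_{i_ki_{k-1}}|$ with $i_1<\dots<i_k$. Since $\Delta u_j=-\sum_{i<j}M_{ji}\Delta x_i$, induction gives $\|\Delta u_j\|_V\le C\Pi$. By (2.6), (5.1) and (5.2), $N\le C\Pi$.

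*Step 4: the bound on $\Pi$.* Fix $i<j$ and $\gamma\in[0,1]^n$ with $\gamma_j=\frac12$. Define $z$ by $z_i=1$ and $z_k=\gamma_k(z-Mz)_k$ for $k\ne i$. The only positive entry of $z(Mz)$ is the $i$th, which equals 1, and the $j$th entry is $-z_j^2$. Hence $z_j^2\le1+4\kappa$.

Now $2z_j$ is a multi-affine polynomial in $\gamma_{i+1},\dots,\gamma_{j-1}$. Up to sign, its coefficients are the above products with $i_1=i$ and $i_k=j$. The coefficients of such a polynomial are at most $2^n$ times its maximum modulus on the unit cube. Thus $\Pi\le C\sqrt{1+\kappa}$. ∎

### 5.2. Iteration bound for a shorter step

Call $\psi$ *definable* if it is definable in an o-minimal expansion of the real field. We use two known facts.

- Every such structure has an o-minimal expansion that is closed under taking antiderivatives of continuous univariate functions [12]. In particular, all kernel functions in Tables 1 and 3 of [3] are definable.
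- Definable families admit definable selections. Each function in a definable family of univariate functions is $C^1$ and monotone between a uniformly bounded number of break points [5].

The use of o-minimality to bound the length of trajectories follows Kurdyka [9].

**Theorem 5.2.** *Let $\psi$ be a definable GKF and let $M$ be a $P_*(\kappa)$-matrix. For a sufficiently small constant $c_0=c_0(n,\psi,\theta,\tau)>0$, the rule*
$$\alpha=\frac{c_0}{S\sqrt{2+\kappa}} \tag{5.3}$$
*gives descent steps, and every outer iteration has at most $C\sqrt{1+\kappa}\,\ln(2+\kappa)$ inner iterations.*

*Proof.* Put $\Lambda=\sqrt{2+\kappa}$ and $h=\alpha S=c_0/\Lambda$. Until the last sentence, constants do not depend on $c_0$. By Lemma 2.1, $\alpha\le Ch$ and $\alpha S^2\le Cc_0$. So for small $c_0$ each step decreases $\Phi$ by at least $c\alpha$, and the steps sum to at most a constant $T$.

Let $z(w)=\ln(x,s)$, where $(x,s)$ is the strictly feasible point with $xs=\mu w$. By (2.5), its Jacobian satisfies $\|z'(w)\|\le C\Lambda$ on $W$. With $\rho(w)=wr$, we have $S(w)=\|z'(w)\rho(w)\|_\infty$.

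For two such points with $w,\tilde w\in W$, each product $(\tilde x_i-x_i)(\tilde s_i-s_i)$ is at most $C\mu$. Then (2.1) gives $\tilde x^Ts+x^T\tilde s\le C\Lambda^2\mu$. Hence $z$ varies by at most $C\ln\Lambda$ on $W$.

Consider the first $N$ inner iterations, with iterates $w^\nu$ and $t_\nu=\alpha_0+\dots+\alpha_{\nu-1}$. Let $\bar w(t)$ solve $\dot{\bar w}=\rho(\bar w)$ with $\bar w(0)=w^0$. Its coordinates move towards 1, so it stays in $W$. It is definable in the expanded structure, by separation of variables. By (2.4), $w_+=w+\alpha\rho(w)+O(h^2)$, and the discrete Gronwall inequality gives
$$\|w^\nu-\bar w(t_\nu)\|\le d:=CNh^2,\qquad\nu\le N.$$

Choose definably a maximizer $\hat w(t)$ of $S$ over $\{w\in W:\|w-\bar w(t)\|\le d\}$. Put $\hat S=S(\hat w)$ and $\zeta=\hat w-\bar w$. All data enter as parameters of one definable family. Hence $[0,T]$ splits into at most $C$ intervals, inside which $\hat w$ is $C^1$ and $\hat S$ and all coordinates of $\zeta$ and $z(\hat w)$ are monotone. On these intervals,
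$$\hat S\le\Big\|\frac{\mathrm d}{\mathrm dt}z(\hat w)\Big\|+C\Lambda\big(d+\|\dot\zeta\|\big),$$
and therefore $\int_0^T\hat S\,\mathrm dt\le C\ln\Lambda+C\Lambda d$.

The total variation of $\hat S$ is at most $C\Lambda$, and each step is at most $Ch$. Thus
$$Nh\le\sum_{\nu<N}\alpha_\nu\hat S(t_\nu)\le\int_0^T\hat S\,\mathrm dt+C\le C\ln\Lambda+Cc_0Nh.$$
Fixing $c_0$ with $Cc_0\le\frac12$ gives $N=O(\Lambda\ln\Lambda)$. ∎

The exponent $\frac12$ in both theorems is optimal.

**Proposition 5.3.** *Let $\psi$ be a GKF, fix a strategy (2.3), and let $n$ be large. There are triangular $P$-matrix problems with arbitrarily large handicap $\kappa$, and admissible starting points, for which any choice of descent steps needs at least $c\sqrt\kappa$ inner iterations in one outer iteration.*

*Proof.* Apply Lemma 4.2 with $n_0=2$. Let $M$ be the identity matrix with the extra entry $M_{21}=-R$, so that $1+4\kappa=R^2/4$. Start from $x=s=\sqrt{w^\circ}$, with $q=s-Mx$. After $l$ updates, $w=w^\circ$ and $u_2=0$.

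While $0\le u_2\le1$ and $w$ is near $w^\circ$, (2.6) gives $c\le\Delta x_1\le C$, $\Delta u_2=R\Delta x_1$ and $S=\Theta(R)$. By Lemma 4.3(i), a descent step raises $u_2$ by $\Theta(R\alpha)=O(1/R)$ and changes $w$ by $O(\alpha)$. Hence $w=w^\circ+O(1/R)$ and $\Phi(w)>\tau$ until $u_2$ exceeds 1. This takes at least $cR$ steps. ∎

## 6. Concluding remarks

For SKFs, Theorem 4.1 and [3] place the worst-case exponent of $\kappa$ for exact line search in large dimension $n$ between $1-C_0/n$ and 1. For definable kernel functions, the best exponent over all descent rules is $\frac12$. Minimizing the barrier function in every step can therefore cost almost the square of the number of iterations that a more cautious rule needs from the same point.

These results have three limitations.

- The starting points in Theorem 4.1 come from a shooting argument. We neither bound their encoding length nor claim that they are typical.
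- The proof uses the continuity of the exact step, so it does not cover backtracking.
- The constants in Section 5 may grow rapidly with $n$, so those bounds do not replace (1.2) when $n$ varies.

It remains open to determine the exact exponent in each dimension, and to decide whether Armijo backtracking can oscillate in the same way.

## Appendix A. Verification of the starting conditions

We prove Lemma 4.2. It suffices to satisfy (4.1) with $w^*=1$. The inequalities are strict, so we may then lower the first $n_0$ entries slightly and restore the sum in another entry.

**Long-step strategy.** Put $\beta=1/(1-\theta)$, and let $l$ be the least positive integer with $\varphi(\beta^l)\ge\tau_0$. Choose $d\in(0,1)$ with $\varphi(d)>2\tau_0$. Let $w^\circ$ have $n_0$ entries equal to 1 and $n_0$ entries equal to $d$. Give the other entries the common value that makes the mean equal to $\beta^l$. This value is at least $\beta^l$ and equals $\beta^l+O(\lambda)$. Hence
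$$\Phi(w^\circ)>2n_0\tau_0+(n-2n_0)\tau_0=\tau.$$
For $1\le i\le l$ and small $\lambda$,
$$\Phi(\beta^{-i}w^\circ)/n=\varphi(\beta^{l-i})+O(\lambda)<\tau_0.$$

**Short-step strategy.** Take $l=1$ and put $\gamma=\varphi''(1)\theta_0^2/2>0$. Choose $d\in(0,1)$ such that
$$\tau-\gamma/2<\tau_1:=\varphi(1-d)+\varphi(1+d)<\tau.$$
Let $(1-\theta)w^\circ$ have $n_0$ entries $1-\theta$, then $n_0$ entries $1+\theta$, then the two entries $1\pm d$, and ones elsewhere. Its mean is 1. As $n\to\infty$,
$$\Phi((1-\theta)w^\circ)\le\tau_1+2\lambda\gamma+o(1),\qquad\Phi(w^\circ)\ge\tau_1+(1-2\lambda)\gamma-o(1).$$
For small $\lambda$ and large $n$, this gives (4.1). ∎

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] Y. Bai, M. El Ghami, and C. Roos, *A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization*, SIAM J. Optim., 15 (2004), pp. 101–128.

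[3] Zs. Darvay, M. E.-Nagy, G. Lesaja, P. R. Rigó, and A. Varga, *Comprehensive analysis of kernel-based interior-point methods for $P_*(\kappa)$-LCP*, Corvinus Economics Working Papers 03/2024.

[4] E. de Klerk and M. E.-Nagy, *On the complexity of computing the handicap of a sufficient matrix*, Math. Program., 129 (2011), pp. 383–402.

[5] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.

[6] M. B. Elowitz and S. Leibler, *A synthetic oscillatory network of transcriptional regulators*, Nature, 403 (2000), pp. 335–338.

[7] M. E.-Nagy and L. A. Végh, *Handicap reduction for linear complementarity problems*, arXiv:2605.10701, 2026.

[8] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Comput. Sci. 538, Springer, 1991.

[9] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

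[10] G. Lesaja and C. Roos, *Unified analysis of kernel-based interior-point methods for $P_*(\kappa)$-linear complementarity problems*, SIAM J. Optim., 20 (2010), pp. 3014–3039.

[11] H. Ma, L. A. Végh, and A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815, 2026.

[12] P. Speissegger, *The Pfaffian closure of an o-minimal structure*, J. Reine Angew. Math., 508 (1999), pp. 189–211.

[13] A. Stickney and L. Watson, *Digraph models of Bard-type algorithms for the linear complementarity problem*, Math. Oper. Res., 3 (1978), pp. 322–333.

[14] M. J. Todd and Y. Ye, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann. Oper. Res., 62 (1996), pp. 233–252.
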